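# Critical Orders of Iterated Laplacian Regularization in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

With few labels, graph Laplacian regularization returns a constant function with spikes. Zhou and Belkin (2011) proposed to replace the Laplacian $L$ by $L^m$ with $2m>d$, where $d$ is the intrinsic dimension, and left open how to choose $m$. Their condition comes from a limit in which $d$ is fixed.

We let $d$ grow. Take $n$ uniform points on the $d$-sphere, $l$ of them labeled, with $n$ between polynomial and exponential in $d$. Use a $k$-nearest neighbor graph with $k$ at least a fixed power of $d$, and with $k,l\le n^{1-\eta}$. We prove that, outside transition windows, the solution is asymptotically a polynomial regression. Its degree rises by one at each of a sequence of explicit critical orders, as long as the labels suffice. When $k,l=n^{o(1)}$, the first critical order is $\sqrt{(d\log n)/2}$ for subexponential $n$, and the second is $d/2$ over the whole range. Thus $2m>d$ marks the passage from linear to quadratic solutions. In this model a single eigenvalue of $L$ selects the order without validation. We also prove a dimension-free limit theorem under degree and spectral conditions, and apply it to nonuniform densities, Gaussian mixtures and bounded data in a Hilbert space.

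## 1 Introduction

Graph-based semi-supervised learning (SSL) fits the labels while penalizing variation over a graph built from all the data (Zhu et al., 2003). Nadler et al. (2009) showed that with the usual penalty $f^TLf$ the solution flattens as unlabeled points are added. Zhou and Belkin (2011) therefore studied

$$\min_f\ \sum_{x_i\in X_L}(f(x_i)-y_i)^2+\mu f^TL^mf, \tag{1}$$

where $X_L$ is the labeled set. The continuum version of this penalty is a Sobolev semi-norm, which controls point values when $2m>d$.

Later theory refined this picture for fixed $d$. On a graph of bandwidth $\epsilon$, spikes persist if $n\epsilon^{2m}\to\infty$ (Dunlop et al., 2020). Weihs and Thorpe (2023) gave sufficient conditions for a nondegenerate limit. García Trillos et al. (2022) and Weihs et al. (2025) proved rates for fully labeled data. For $d$ proportional to $n$, Mai and Couillet (2018, 2021) analyzed the case $m=1$ and a centered variant of it. These results do not say what (1) computes at higher orders when the dimension is large.

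In this paper we answer that question on the sphere. Define

$$\rho=\sqrt{1-(k/n)^{2/d}},\qquad m_0=0,\qquad m_j=\frac{\log(n/l)}{-\log(1-\rho^j)}\quad(j\ge1). \tag{2}$$

For uniform data, under the growth conditions of Theorem 1, the degree $j$ part of the regression function is recovered when $m$ exceeds $m_j$ and $l$ exceeds $d^j$, each with a margin. It is lost when either inequality fails by a margin. The Sobolev threshold reappears as

$$m_2=\frac d2\cdot\frac{\log(n/l)}{\log(n/k)}.$$

The limit set by the labels is familiar from kernel regression (El Karoui, 2010; Ghorbani et al., 2021). We borrow from that work the idea that high frequencies act as a ridge penalty. Spectra of high dimensional geometric graphs have been studied by Liu et al. (2023), Li and Schramm (2023), Cao and Zhu (2025), and Fernandez and Zhu (2026). Our spectral approximation is only a tool. It combines the truncation of Koltchinskii and Giné (2000) with decoupling as in Kaushik et al. (2025). To our knowledge, the critical orders (2) and the resulting description of (1) are new.

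### 1.1 Problem Setup

Let $(x_i,y_i)$, $i\le n$, be i.i.d., with $x_i\sim P$ on a space $\Omega$ and $|y_i|\le1$. Put $f^*(x)=E[y\mid x]$. Only $l$ labels are observed, and $q=l/n$. By exchangeability, we may take the labeled set to be a uniformly random subset of size $l$, independent of the sample. Let $S$ be the diagonal projection onto it.

For a weight matrix $W$ with degree matrix $D$, let $A=D^{-1/2}WD^{-1/2}$ and $L=I-A$. We allow real $m\ge1$ and $0\le\mu\le1$. The value $\mu=0$ means minimizing $f^TL^mf$ subject to $Sf=Sy$. In all cases a minimizer $\hat f$ satisfies, for some vector $\alpha$,

$$L^m\hat f=\alpha,\qquad S\alpha=\alpha,\qquad S(y-\hat f)=\mu\alpha. \tag{3}$$

We write $|u|$ for the Euclidean norm, $\|u\|_n^2=|u|^2/n$ and $\|u\|_{n,1}=\sum|u_i|/n$. The symbol $\|\cdot\|$ denotes the $L^2(P)$ norm or an operator norm. Inside $\|\cdot\|_n$, a function stands for its values on the sample. All objects may depend on $n$, and "w.h.p." means with probability tending to one.

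### 1.2 Problem with Finite Samples

A continuum limit needs neighbors to be close, so it needs $(k/n)^{1/d}$ to be small. This fails in high dimensions unless $n$ is enormous. Yet on image and text data with $n=1000$ and $l=50$, Zhou and Belkin found that $m=4$ already helped on every data set.

A heuristic count suggests what replaces Sobolev embedding. Most eigenvalues of $L$ are near $1$, so fitting the labels by $l$ spikes costs about $l$. An eigenvector with eigenvalue $\lambda$ and entries of order one costs $n\lambda^m$. It should therefore be used when

$$\lambda<(l/n)^{1/m}.$$

On the sphere, harmonics of degree $j$ have $\lambda\approx1-\rho^j$, which leads to (2).

## 2 SSL by Regularization of Growing Order

### 2.1 Spherical Harmonics Review

Let $\sigma$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. We recall some standard facts, see e.g., (Dai and Xu, 2013). The space $L^2(\sigma)$ is the orthogonal sum of the spaces $\mathcal H_j$ of harmonics of degree $j$. Their dimensions satisfy $N_j\asymp d^j$ for fixed $j$, and $N_0+\dots+N_j\le(d+2)^j$ for all $j$.

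The projection $\Pi_j$ onto $\mathcal H_j$ has kernel $N_jG_j(x,x')$, where $|G_j|\le G_j(x,x)=1$. The sum $\Pi_{\le J}=\Pi_0+\dots+\Pi_J$ projects onto polynomials of degree at most $J$. A kernel depending only on $x\cdot x'$ acts as a scalar on each $\mathcal H_j$. Finally, by Beckner (1992),

$$\|h\|_{L^r(\sigma)}\le(r-1)^{j/2}\|h\|_{L^2(\sigma)},\qquad h\in\mathcal H_j,\ r\ge2. \tag{4}$$

### 2.2 Critical Orders

The $k$NN graph joins two points, with unit weight, if either is among the $k$ nearest neighbors of the other.

**Theorem 1.** *For every integer $J\ge0$ and $\eta\in(0,1)$ there is a constant $C_0$ with the following property. Let $P=\sigma$, use the $k$NN graph, and let $d\to\infty$ with*

$$d^{C_0}\le k\le n^{1-\eta},\qquad l\le n^{1-\eta},\qquad n\le e^{d/\eta}. \tag{5}$$

*Suppose that $l/d^J\to\infty$, that $(1+\eta)m_J\le m\le d^{1/\eta}$, and that*

$$m\le(1-\eta)m_{J+1}\qquad\text{or}\qquad l\le d^{J+1-\eta}.$$

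*Then*

$$\|\hat f-\Pi_{\le J}f^*\|_n\xrightarrow{p}0.$$

*The order $m$ may depend on the eigenvalues of $L$, provided these conditions hold w.h.p.*

No smoothness of $f^*$ is assumed, and the labels may be noisy. When $n$ is exponential in $d$, a polylogarithmic degree $k$ satisfies (5).

Table 1: Asymptotic values of (2) when $k,l=n^{o(1)}$.

| Sample size | $m_1$ (linear) | $m_2$ (quadratic) | $m_3$ (cubic) |
|---|---|---|---|
| $\log n=o(d)$ | $\sqrt{(d\log n)/2}$ | $d/2$ | $\sqrt{d^3/(8\log n)}$ |
| $n=e^{0.05d}$ | $0.136\,d$ | $d/2$ | $1.68\,d$ |
| $n=e^{0.5d}$ | $0.315\,d$ | $d/2$ | $0.716\,d$ |
| $n=e^{5d}$ | $0.468\,d$ | $d/2$ | $0.521\,d$ |

In the setting of Table 1, the condition $2m>d$ is not necessary for a nondegenerate solution, since linear functions are learned below it. It is also not sufficient for consistency, since cubic terms are lost just above it. For $n=e^{Rd}$, every ratio $m_j/d$ tends to $1/2$ as $R\to\infty$, so the thresholds merge into the classical one.

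### 2.3 Choosing the Order

Let $\hat\lambda_l$ be the $l$-th smallest eigenvalue of $L$, and set

$$\hat m=\frac{\log(n/l)}{\log(1/\hat\lambda_l)}.$$

This rule uses the number of labels but not their values.

**Corollary 2.** *Let $P=\sigma$, use the $k$NN graph, and assume (5) with $d\to\infty$ and $C_0=C_0(J,\eta)$ large enough. If $d^{J+\eta}\le l\le d^{J+1-\eta}$, then the solution of order $\hat m$ satisfies $\|\hat f-\Pi_{\le J}f^*\|_n\xrightarrow{p}0$.*

Degree $J$ is also the limit for regression with rotation invariant kernels at this number of labels (Ghorbani et al., 2021). Theorem 1 and Corollary 2 are proved in Section 4.1.

## 3 Iterated Laplacian, the Green's Function and Ridge Regression

In this section $\Omega$ is arbitrary. We split the Green's function $L^{-m}$ into a smooth part and a part that acts on the labeled points as a multiple of the identity.

### 3.1 Ridge Regression with Random Labels

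For $u$ in $L^2(P)$ or $(\mathbb R^n,\|\cdot\|_n)$, let $\mathrm{tail}_M(u)$ be the norm of $(|u(\cdot)|-M)_+$. Call a sequence of operators $F$ *diffuse* if for every $\xi>0$ there is an $M$ such that, w.h.p., $\mathrm{tail}_M(Fu)\le\xi$ for all $u$ in the unit ball.

The function $\mathrm{tail}_M$ is 1-Lipschitz, so diffuseness survives perturbations of norm $o_P(1)$. It holds if $F$ is uniformly bounded from $L^2$ to $L^4$. In particular, $\Pi_{\le J}$ is diffuse by (4).

**Lemma 3.** *Let $H\subset\mathbb R^n$ be a subspace and $\Gamma\succeq0$ an operator on $H$, both determined by $x_1,\dots,x_n$. Put $F=(I+\Gamma/q)^{-1}$ on $H$ and $F=0$ on $H^\perp$. Assume that $F$ is diffuse and $\operatorname{tr}F=o_P(l)$. Suppose $g\in H$ and $a=Sa$ satisfy*

$$\Pi_Ha=\Gamma g,\qquad |a-S(y-g)|\le o_P(1)\,|a|, \tag{6}$$

*where $\Pi_H$ is the projection onto $H$. Then $|a|\le2\sqrt l$ w.h.p., and $\|g-Fy\|_n\xrightarrow{p}0$.*

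*Proof.* Let $z=a-S(y-g)$. Since $a^Tg=g^T\Gamma g\ge0$,

$$|a|^2=a^T(y-g+z)\le|a|\sqrt l+o_P(1)|a|^2.$$

Hence $|a|\le2\sqrt l$ w.h.p. and $|z|=o_P(\sqrt l)$.

For $u\in H$ define

$$\|u\|_*^2=\|u\|_n^2+u^T\Gamma u/l,\qquad \mathcal E(u)=(|Su|^2+u^T\Gamma u)/l.$$

We have $\|u\|_*^2=u^TF^{-1}u/n$. So the unit ball consists of the vectors $u_i=\psi_i\cdot\chi$ with $|\chi|\le1$, where $\psi_i$ is the $i$-th column of $(nF)^{1/2}$. The average of $|\psi_i|^2$ is $\operatorname{tr}F$.

For convex functions of a sum of vectors, sampling without replacement is dominated by sampling with replacement (Hoeffding, 1963; Gross and Nesme, 2010). Symmetrization and contraction therefore give

$$E_S\sup_{\|u\|_*\le1}\Big|\frac1l\sum_{x_i\in X_L}|u_i|-\|u\|_{n,1}\Big|\le4\sqrt{\operatorname{tr}F/l}. \tag{7}$$

For a vector $v$ independent of $S$, a variance computation gives

$$E_S\sup_{\|u\|_*\le1}\frac1l|u^T(S-qI)v|\le\max_i|v_i|\sqrt{\operatorname{tr}F/l}. \tag{8}$$

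We now bound $\mathcal E$ from below, in the manner of Koltchinskii and Mendelson (2015). Take $M_0\ge1$ from diffuseness with $\xi=1/4$, and put $\gamma=1/(4M_0)$. Let $H'$ be the span of the eigenvectors of $F$ with eigenvalue at least $1/2$. If $u'\in H'$ and $\|u'\|_n=1/2$, then $u'$ is the image under $F$ of a vector in the unit ball. Thus $1/4\le M_0\|u'\|_{n,1}+1/8$, which shows that $\|u'\|_{n,1}\ge\gamma\|u'\|_n$ on $H'$.

Let $\|u\|_*=1$ and $\theta^2=u^T\Gamma u/l$. The component of $u$ orthogonal to $H'$ has $\|\cdot\|_n$ norm at most $\theta$. Hence $\|u\|_{n,1}\ge\gamma(1-2\theta)-\theta\ge\gamma-3\theta$. By (7), w.h.p. $|Su|/\sqrt l+3\theta\ge\gamma/2$ for all such $u$. Therefore

$$\mathcal E(u)\ge\frac{\gamma^2}{40}\|u\|_*^2\qquad(u\in H). \tag{9}$$

Finally take $u=g-Fy$. Subtracting $\Gamma Fy=q\Pi_H(y-Fy)$ from the first equation in (6) gives

$$l\,\mathcal E(u)=u^T(S-qI)(y-Fy)+u^Tz.$$

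Given $\xi>0$, diffuseness lets us write $y-Fy=v+v'$ w.h.p., with $|v_i|\le M+1$ and $\|v'\|_n\le\xi$. By Markov's inequality, $|Sv'|^2\le\xi l$ with probability at least $1-\xi$. On this event (8) gives

$$\mathcal E(u)\le(\xi+o_P(1))\|u\|_*+(\sqrt\xi+o_P(1))\sqrt{\mathcal E(u)}.$$

With (9) this yields $\|u\|_*\le40\gamma^{-2}(\xi+\sqrt\xi+o_P(1))$. Since $\xi$ is arbitrary, the lemma follows. □

### 3.2 From the Graph to an Integral Operator

**Lemma 4.** *Let $\kappa$ be a bounded symmetric kernel with operator norm $\|\kappa\|_{\rm op}$ on $L^2(P)$. Let $(x_j')$ be an independent copy of the sample, and $b^2=E\max_i\sum_j\kappa(x_i,x_j')^2$. For $n\ge2$, the matrix $(\kappa(x_i,x_j)1_{i\ne j})$ has expected norm at most $C(n\|\kappa\|_{\rm op}+b\sqrt{\log n})$.*

*Proof.* The matrix is four times the average, over all subsets $B$ of indices, of its $B\times B^c$ block. Each block is distributed as a submatrix of $Z=(\kappa(x_i,x_j'))$. So it suffices to bound $E\|Z\|$.

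We use Rudelson's inequality (Vershynin, 2012, Theorem 5.48): for i.i.d. vectors $v_1,\dots,v_n$,

$$\Big(E\Big\|\sum v_i\otimes v_i\Big\|\Big)^{1/2}\le\big(n\|E\,v_1\otimes v_1\|\big)^{1/2}+C\big(\log n\ E\max_i|v_i|^2\big)^{1/2}.$$

This bound does not involve the dimension, so it also holds in $L^2(P)$.

Given $(x'_j)$, the rows of $Z$ are i.i.d. Their second moment matrix is the Gram matrix $\Sigma$ of the functions $\kappa(\cdot,x_j')$. Hence $E\|Z\|\le(nE\|\Sigma\|)^{1/2}+Cb\sqrt{\log n}$. Jensen's inequality gives $E\max_j\|\kappa(\cdot,x_j')\|^2\le b^2/n$. Applying Rudelson's inequality to these functions gives $(E\|\Sigma\|)^{1/2}\le\sqrt n\|\kappa\|_{\rm op}+Cb\sqrt{\log n/n}$. □

For the rest of this section, $W_{ij}=w(x_i,x_j)1_{i\ne j}$ for a symmetric $w:\Omega^2\to[0,1]$. We assume

$$\deg(x):=\int w(x,x')\,dP(x')\ge k/n\ \text{ for all }x,\qquad \delta:=(\log n/k)^{1/4}\to0.$$

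Let $\mathcal A$ be the operator on $L^2(P)$ with kernel $\kappa(x,x')=w(x,x')/\sqrt{\deg(x)\deg(x')}$, and let $\mathcal L=I-\mathcal A$. Let $V$ be the span of the eigenfunctions of $\mathcal A$ whose eigenvalues exceed $\delta$ in modulus.

**Lemma 5.** *We have $\dim V=o(n)$. W.h.p., $\min_iD_{ii}\ge k/2$ and there is a linear isometry $U:V\to(\mathbb R^n,\|\cdot\|_n)$ such that, uniformly over $h$ in the unit ball of $V$:*

1. *$\|Uh-h\|_n=O_P(\delta)$ and $\|A-U\mathcal AU^*\|=O_P(\delta)$;*
2. *$\|U^*y-\Pi_Vf^*\|=o_P(1)$;*
3. *$\mathrm{tail}_M(Uh)=\mathrm{tail}_M(h)+o_P(1)$ for each fixed $M$.*

*Proof.* Both $\kappa(x,x')$ and $\|\kappa(x,\cdot)\|^2$ are at most $n/k$. Let $(t_r,\phi_r)$ be the orthonormal eigenpairs spanning $V$. Bessel's inequality gives $\sum t_r^2\phi_r(x)^2\le n/k$. Thus

$$\sum_r\phi_r(x)^2\le\frac n{k\delta^2}=\frac{n\delta^2}{\log n},$$

and the same bound holds for $\dim V$. Let $R$ restrict functions in $V$ to the sample. The matrix Bernstein inequality (Tropp, 2012) gives $\|R^*R-I\|=O_P(\delta)$. Set $U=R(R^*R)^{-1/2}$, so that $\|U-R\|=O_P(\delta)$.

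By Chernoff's bound, w.h.p. $D_{ii}=(1+O(\delta^2))\,n\deg(x_i)$ for all $i$. Since $\|A\|\le1$, the matrix $A$ is then within $O(\delta^2)$ of $(\kappa(x_i,x_j)1_{i\ne j}/n)$.

The matrix $R\mathcal AR^*$ has entries $\kappa_1(x_i,x_j)/n$, where $\kappa_1=\sum t_r\phi_r\otimes\phi_r$ and $|\kappa_1|\le n/(k\delta)$. So its diagonal is $O(\delta)$. The remainder $\kappa_2=\kappa-\kappa_1$ satisfies

$$\|\kappa_2\|_{\rm op}\le\delta,\qquad|\kappa_2|\le2n/(k\delta),\qquad\|\kappa_2(x,\cdot)\|^2\le n/k.$$

For this kernel, Bernstein's inequality bounds $b^2$ in Lemma 4 by $C(n^2/k+n^2\log n/(k\delta)^2)\le2Cn^2/k$. Part 1 follows.

The vector $R^*y$ has mean $\Pi_Vf^*$ and total variance at most $\dim V/n$, which gives part 2.

For part 3, write $(|s|-M)_+^2=s^2-\varphi(s)$, where $\varphi$ is $2M$-Lipschitz. The empirical mean of $h^2$ converges uniformly by part 1. That of $\varphi(h)$ has expected uniform error $O(M\sqrt{\dim V/n})$, by symmetrization and contraction. □

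### 3.3 The Order as a Frequency Cutoff

Put

$$\lambda_*=\Big(\frac q{1+\mu}\Big)^{1/m},\qquad\Phi(\lambda)=\frac1{1+(\lambda/\lambda_*)^m}.$$

**Theorem 6.** *Let $\lambda_i$ be the eigenvalues of $\mathcal L$. Assume that*

1. *$m\delta/\lambda_*\to0$ and $m^2q\to0$;*
2. *$\sum_{i:\lambda_i^m\le1/2}\Phi(\lambda_i)=o(l)$;*
3. *$\Phi(\mathcal L)$ is diffuse.*

*Then*

$$\Big\|\hat f-\Big(I+(1+\mu)\frac nl\mathcal L^m\Big)^{-1}f^*\Big\|_n\xrightarrow{p}0.$$

Replacing the sums in (1) by integrals would predict the coefficient $\mu$. The spikes change it to $1+\mu$, so under these assumptions all small values of $\mu$ behave alike.

*Proof.* Let $H$ be the span of the eigenvectors of $L$ with eigenvalue below $1$, and let $\Gamma=(1+\mu)L^m(I-L^m)^{-1}$ on $H$. With $q'=q/(1+\mu)$, the operator in Lemma 3 is $F(L)$, where

$$F(\lambda)=\frac{q'(1-\lambda^m)_+}{q'(1-\lambda^m)_++\lambda^m}.$$

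Direct computation gives $0\le\Phi-F\le q$ and $F(\lambda)\le q(\lambda^{-m}-1)_+$. Also $F$ decreases from $1$ to $0$, with

$$|F'(\lambda)|\le\frac m\lambda\min(1,\lambda^m/q')\le m/\lambda_*.$$

*Convergence of $F(L)$.* Let $L_0=I-U\mathcal AU^*$. Since $F(1)=0$, we have $F(L_0)=UF(\mathcal L)U^*$. Extend $F$ by $1$ to the negative axis, and let $F_h$ be its convolution with a Gaussian of width $h$. Then $|F-F_h|\le mh/\lambda_*$, and the Fourier transform of $F_h'$ is bounded by $e^{-h^2s^2/2}$. Fourier inversion and $\|e^{isL}-e^{isL_0}\|\le|s|\,\|L-L_0\|$ give

$$\|F(L)-F(L_0)\|\le2mh/\lambda_*+\|L-L_0\|/h.$$

This is $o_P(1)$ for $\delta\ll h\ll\lambda_*/m$. Moreover $\|F(\mathcal L)\Pi_V-\Phi(\mathcal L)\|\le q+\Phi(1-\delta)\to0$. By Lemma 5, $F(L)$ is diffuse and $\|F(L)y-\Phi(\mathcal L)f^*\|_n=o_P(1)$.

*The trace.* By Weyl's inequality, the eigenvalues of $L$ are within $O_P(\delta)$ of those of $L_0$. The latter are the $\lambda_i$ belonging to $V$, together with copies of $1$. A shift of size $o(\lambda_*/m)$ increases $\Phi$ by at most a factor $2$. Hence, w.h.p.,

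$$\operatorname{tr}F(L)\le2\sum_{\lambda_i^m\le1/2}\Phi(\lambda_i)+4q\dim V+nq\,O_P(m\delta)=o_P(l).$$

*The ridge equations.* Put $g=(I-L^m)_+\hat f$, $z=(L^m-I)_+\hat f$ and $a=(1+\mu)\alpha$. By (3),

$$\hat f=g+\alpha-z,\qquad\Pi_Ha=\Gamma g,\qquad a-S(y-g)=Sz.$$

Since $1-\lambda^{-m}\le m(\lambda-1)$ for $\lambda>1$, we have $|z|\le m|A\alpha|$. Cauchy-Schwarz, followed by Chernoff's bound for the random labeled set, gives w.h.p.

$$|A\alpha|^2\le|\alpha|^2\max_i\frac{\sum_{x_j\in X_L}W_{ij}}{D_{ii}}\le(2q+C\delta^4)|\alpha|^2.$$

So (6) holds. Lemma 3 gives $\|g-F(L)y\|_n=o_P(1)$ and $\|\alpha-z\|_n=O_P(\sqrt q)$. □

**Corollary 7.** *Assume condition 1 of Theorem 6. Let $\Pi$ be a diffuse spectral projection of $\mathcal L$ of rank $o(l)$, and fix $c>0$. Suppose that $\lambda_i^m\le q^{1+c}$ on the range of $\Pi$ and $\lambda_i^m\ge q^{1-c}$ on its complement. Suppose also that $\mathcal A$ has $o(q^{-c})$ eigenvalues that are at least $1/(2m)$. Then $\|\hat f-\Pi f^*\|_n\xrightarrow{p}0$.*

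*Proof.* We have $\Phi(\mathcal L)=\Pi+O(q^c)$. Since $\lambda^m\le1/2$ implies $1-\lambda\ge1/(2m)$, the sum in condition 2 is at most $\operatorname{rank}\Pi+o(1)$. □

## 4 Limit Analysis on the Sphere

Choose $s$ so that the cap $\{x':x\cdot x'\ge s\}$ has $\sigma$-measure $k/n$. The *cap graph* has weights $w(x,x')=1\{x\cdot x'\ge s\}$. Let $T$ be the operator on $L^2(\sigma)$ that averages over these caps. Write $t_j$ for its eigenvalue on $\mathcal H_j$, and $\bar t_j=\sup_{i\ge j}|t_i|$.

Put $\Lambda=\log(n/k)$. Under (5) with $C_0\ge1/\eta$, we have $\log d\le\Lambda\le d/\eta$. Thus $\rho\ge d^{-1/2}$, and $\rho$ is bounded away from $1$.

**Lemma 8.** *Let $d\to\infty$ with $\log d\le\Lambda\le d/\eta$. For fixed $j$, both $t_j/\rho^j$ and $\bar t_j/\rho^j$ tend to $1$. For a fixed integer $B\ge1$, at most $d^{4B}n^{o(1)}$ eigenvalues of $T$ have modulus at least $d^{-B}$.*

*Proof.* Let $\zeta=x^{(1)}+ix^{(2)}$ be formed from the first two coordinates of a uniform point. The function $\zeta^j$ is a harmonic of degree $j$ and equals $1$ at the pole. Hence

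$$t_j=E[\zeta^j\mid\operatorname{Re}\zeta\ge s],\qquad\bar t_j\le E[\,|\zeta|^j\mid\operatorname{Re}\zeta\ge s].$$

The argument of $\zeta$ is uniform and independent of $|\zeta|$, and $\Pr(|\zeta|>r)=(1-r^2)^{(d-1)/2}$. The function $-r^{-2}\log(1-r^2)$ is increasing, and $-\log(1-\rho^2)=2\Lambda/d$. So for $c\ge1$,

$$\Pr(|\zeta|>c\rho\mid\operatorname{Re}\zeta\ge s)\le\exp\big(\Lambda-c^2\Lambda(1-1/d)\big). \tag{10}$$

For fixed $c\in(0,1)$ and large $d$, the same facts give

$$\Pr(\operatorname{Re}\zeta\ge c^2\rho)\ge\frac{\arccos c}\pi e^{-c^2\Lambda}>e^{-\Lambda},$$

so $s\ge c^2\rho$. Conditionally on the cap, $\zeta/\rho$ therefore tends to $1$ in probability. All its moments are bounded by (10), and the first claim follows.

If $\Lambda\le\sqrt d$, then $\rho\le\sqrt2d^{-1/4}$, so eventually $\bar t_{4B+1}<d^{-B}$. The count is then $O(d^{4B})$. If $\Lambda>\sqrt d$, fix $c>1$ with $c\rho$ bounded away from $1$. By (10), $\bar t_j\le(c\rho)^j+e^{-c'\sqrt d}$, which is below $d^{-B}$ for $j\ge C\log d$. The count is then $e^{O(\log^2d)}=n^{o(1)}$. □

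### 4.1 Uniform Density

*Proof of Theorem 1.* Fix an integer $B>\max(1/\eta,J+1)$, and let $N$ be the count in Lemma 8. By taking $C_0$ large, we make $\delta$ smaller than any prescribed negative power of $d$. We also make $Nn^{-c}\to0$ for any prescribed $c=c(J,\eta)>0$. The estimates below are uniform in $m$, and the averages over $S$ in (11) are conditional on the sample. This allows $m$ to depend on the spectrum.

*Step 1: the $k$NN graph.* Let $W_\pm$ be the cap graphs with cap measures $(1\pm C\delta^2)k/n$. For large $C$, Chernoff's bound shows that w.h.p. all degrees of $W_-$ lie in $[(1-2C\delta^2)k,k]$, and all degrees of $W_+$ lie in $[k,(1+2C\delta^2)k]$. Both the $k$NN graph and the cap graph then lie between $W_-$ and $W_+$. Their normalized adjacency matrices thus differ by $O(\delta^2)$ in norm. So Lemma 5 holds for the $k$NN graph, with $\mathcal A=T$.

*Step 2: the spectrum.* By Lemma 8, the numbers $t_0>\dots>t_{J+1}>\bar t_{J+2}$ are separated by at least $cd^{-(J+1)/2}$. For $j\le J+1$, the matrix $A$ therefore has a cluster of $N_j$ eigenvalues within $O_P(\delta)$ of $t_j$. By the Davis-Kahan theorem, its spectral projection $Q_j$ satisfies

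$$\|Q_j-U\Pi_jU^*\|=O_P(d^{(J+1)/2}\delta).$$

Let $Q=Q_0+\dots+Q_J$, with range $H$. By Lemma 5, $Q$ is diffuse and $\|Qy-\Pi_{\le J}f^*\|_n=o_P(1)$. Also $\operatorname{tr}Q=O(d^J)=o(l)$.

Let $G=(G_{J+1}(x_i,x_j))$, so that $R\Pi_{J+1}R^*=(N_{J+1}/n)G$. Its difference from $Q_{J+1}$ has rank $O(d^{J+1})$, and hence trace norm $o_P(1)$.

Let $K=L^{-m}$ on $H^\perp$ and $K=0$ on $H$. Put

$$\omega_+=(1-t_J)^{-m},\qquad\omega=(1-t_{J+1})^{-m},\qquad\omega_-=(1-\bar t_{J+2})^{-m}.$$

If $J=0$, then $\omega_+=\infty$ and $H$ is the null space of $L$. By Lemma 8, the logarithms of these three numbers are $(1+o(1))(m/m_j)\log(1/q)$ with $j=J,J+1,J+2$. In particular $q\omega_+\ge q^{-\eta/2}\to\infty$. Since $m\delta\to0$, w.h.p.

$$\|K\|\le2\omega,\qquad\|L^mQ\|\le2/\omega_+.$$

Moreover, w.h.p. all but $N$ eigenvalues of $A$ have modulus at most $2d^{-B}$. The corresponding eigenvalues of $K$ are $1+o(1)$.

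*Step 3: the Green's function on the labeled points.* We find a number $\nu\ge1$ such that

$$\|SKS-\nu S\|=o_P(\nu),\qquad q\omega=o(\nu),\qquad\nu=o(q\omega_+). \tag{$*$}$$

For any symmetric matrix $Z$ determined by the sample,

$$E_S\|SZS\|\le E_S\operatorname{tr}(S|Z|S)=q\operatorname{tr}|Z|. \tag{11}$$

Suppose first that $m\le(1-\eta)m_{J+1}$. Then $q\omega\le q^{\eta/2}\le n^{-\eta^2/2}$. The matrix $K-I$ is the sum of a matrix of norm $o_P(1)$ and one of trace norm at most $2N\omega$. Since $qN\omega\to0$, (11) gives $(*)$ with $\nu=1$.

Suppose next that $m>(1-\eta)m_{J+1}$, so that $l\le d^{J+1-\eta}$. Take

$$\nu=1+\omega N_{J+1}/n.$$

Convexity of $-\log(1-t)$ gives $m_j\le\rho\,m_{j+1}$. Hence $\omega/\omega_-\ge n^c$ and $\omega_+/\omega\ge n^c$ for some $c=c(\eta)>0$. It follows that

$$\frac{q\omega}\nu\le\frac l{N_{J+1}}\to0,\qquad\frac\nu{q\omega_+}\le\frac1{q\omega_+}+N_{J+1}n^{-c}\to0.$$

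The matrix $K-I-\omega Q_{J+1}$ is the sum of a matrix of norm $o_P(1)$ and one of trace norm

$$O_P(N\omega_-+N_{J+1}\omega m\delta)=o_P(\omega).$$

By Step 2 and (11),

$$SKS=S+\frac{\omega N_{J+1}}nSGS+o_P(1+q\omega).$$

It remains to show that $\|SGS-S\|=o_P(1)$. Apply Lemma 4 to the $l$ labeled points and the kernel $G_{J+1}$, whose operator norm is $1/N_{J+1}$. By (4), the $L^{2r}$ norm of $G_{J+1}(x,\cdot)$ is at most $C_rN_{J+1}^{-1/2}$. Bounding a maximum of $l^2$ terms by their $r$-th moments gives $b^2\le C_r^2l^{1+2/r}/N_{J+1}$. For large fixed $r$ this is at most a negative power of $d$. This proves $(*)$.

*Step 4: conclusion.* By (3), $\hat f=g+K\alpha$ with $g=Q\hat f$. Put $a=(\nu+\mu)\alpha$, and $\Gamma=(\nu+\mu)L^m$ on $H$. Then

$$\Pi_Ha=\Gamma g,\qquad a-S(y-g)=(\nu S-SKS)\alpha.$$

By $(*)$, condition (6) holds and $\|\Gamma\|/q=o_P(1)$. So the operator in Lemma 3 satisfies $F\preceq Q$ and $\|F-Q\|=o_P(1)$. The lemma gives $\|g-\Pi_{\le J}f^*\|_n=o_P(1)$, and $|\alpha|\le2\sqrt l/\nu$ w.h.p. Finally, w.h.p.,

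$$\|K\alpha\|_n^2\le\frac{\|K\|\,\alpha^TK\alpha}n\le\frac{2\omega\cdot2\nu|\alpha|^2}n\le\frac{16q\omega}\nu\to0.\qquad\square$$

*Proof of Corollary 2.* For large $d$ we have $N_0+\dots+N_J<l\le N_{J+1}$. By Step 2, $\hat\lambda_l=1-t_{J+1}+O_P(\delta)$, so $\hat m/m_{J+1}\xrightarrow{p}1$. Also $m_{J+1}\to\infty$ and $m_J/\rho\le m_{J+1}\le d^{J+2}$. Since $\rho$ is bounded away from $1$, Theorem 1 applies with a smaller $\eta$. □

### 4.2 Nonuniform Density

Now let $P$ have a density $p$ with respect to $\sigma$, where

$$p\ge p_0>0,\qquad\|p\|_{L^r(\sigma)}\le b_r\quad\text{for every }r<\infty. \tag{12}$$

The constants do not depend on $d$, and $p$ need not be continuous. Put $\tilde x=\sqrt{d+1}\,x$ and $\Sigma=\operatorname{Cov}(\tilde x)$.

**Theorem 9.** *Assume (12) and use the cap graph. Fix $J\ge1$. Let $d\to\infty$, let (5) hold with $C_0=C_0(J,\eta)$ large enough, and suppose $n\le d^{O(1)}$.*

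1. *There is a constant $C_1=C_1(J,p_0,b_2)$ with the following property. If $l/d^J\to\infty$ and $C_1m_J\le m\le m_{J+1}/C_1$, then $\|\hat f-\Pi f^*\|_n\xrightarrow{p}0$, where $\Pi$ is the $L^2(P)$ projection onto polynomials of degree at most $J$.*
2. *Let $l\to\infty$ and $m/m_1\to\tau\in(0,1)$. Suppose $\tau\Sigma$ has no eigenvalue in $[1-\eta,1+\eta]$. Then the same conclusion holds with $\Pi$ the projection onto the span of the constants and the principal components of $\tilde x$ with variance above $1/\tau$.*

In part 2 the number of labels may grow arbitrarily slowly, because the unlabeled data select the directions.

*Proof.* Here $\rho^2=O(\log d/d)$, so $m_j\sim\rho^{-j}\log(1/q)$ and $\lambda_*\to1$. We have $\deg=(k/n)Tp\ge p_0k/n$. Thus Section 3 applies with $p_0k$ in place of $k$, and condition 1 of Theorem 6 holds for large $C_0$.

Let $u=(Tp)^{-1/2}\le p_0^{-1/2}$. Let $\mathcal K_j$ be the operator on $L^2(P)$ with kernel $N_jG_j$. Hölder's inequality and (4) give $\|\mathcal K_j\|\le3^jb_2$. We claim that for each fixed $i$,

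$$\mathcal A=\sum_{j\le i}t_j\,u\mathcal K_ju+O(\rho^{i+1}), \tag{13}$$

where $u$ acts by multiplication.

To see this, consider the kernel $(n/k)w-\sum_{j\le i+3}t_jN_jG_j$. It is bounded by $d^{O(1)}$, and its operator norm on $L^2(\sigma)$ is $\bar t_{i+4}$. Its restriction to $\{p\le d\}^2$ has norm at most $d\,\bar t_{i+4}=o(\rho^{i+1})$ on $L^2(P)$. The rest has Hilbert-Schmidt norm at most $d^{O(1)}P(p>d)^{1/2}$, which by (12) decays faster than every power of $d$. The terms with $i<j\le i+3$ are $O(\rho^{i+1})$. This proves (13).

Since $m\rho^{J+2}\to0$, (13) with $i=J+1$ shows that only $O(d^{J+1})$ eigenvalues of $\mathcal A$ reach $1/(2m)$. This gives the counting condition of Corollary 7, with $c=\eta/2$.

Next, $\|Tp-1\|_{L^2(\sigma)}\le\bar t_1b_2\to0$. As $u$ is bounded, $u\to1$ in every $L^r(\sigma)$ with $r<\infty$. For polynomials $h$ of bounded degree, Hölder's inequality, (4) and (12) now give

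$$\|h\|^2\ge p_0\|h\|_{L^2(\sigma)}^2,\qquad\|(u-1)h\|=o(1)\|h\|,\qquad\|h\|_{L^4(P)}\le C\|h\|. \tag{14}$$

In particular, both projections in the theorem are diffuse.

For part 1, take $i=J$. The sum in (13) is positive semi-definite, with range $\{uh:h\text{ a polynomial of degree at most }J\}$. By (14), its nonzero eigenvalues are at least $(p_0-o(1))\rho^J$, and the projection onto its range is $\Pi+o(1)$. By Weyl and Davis-Kahan, $\mathcal A$ has a spectral projection $\Pi+o(1)$ on whose range the eigenvalues are at least $p_0\rho^J/2$. The other eigenvalues are $O(\rho^{J+1})$. For large $C_1$, the corresponding eigenvalues of $\mathcal L$ satisfy $\lambda^m\le q^2$ and $\lambda^m\ge q^{1/2}$, respectively. Corollary 7 applies.

For part 2, (13) and (14) give $\mathcal A=u\otimes u+\rho\mathcal K_1+o(\rho)$. The unit vector $\phi\propto\sqrt{Tp}$ satisfies $\mathcal A\phi=\phi$ and $\|\phi-1\|\to0$. Applying the expansion to $\phi$ shows that the component of $u$ orthogonal to $\phi$ is $O(\rho)$. Compressing to $\phi^\perp$ then gives

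$$\mathcal A=\phi\otimes\phi+\rho\,\mathcal C+o(\rho),$$

where $\mathcal C$ has kernel $(\tilde x-E\tilde x)\cdot(\tilde x'-E\tilde x)$. The nonzero eigenvalues of $\mathcal C$ are those of $\Sigma$, with the principal components as eigenfunctions. An eigenvalue $v$ of $\mathcal C$ gives $\lambda^m=q^{\tau v+o(1)}$. The gap assumption and Davis-Kahan thus give the eigenvalue conditions of Corollary 7, for a spectral projection $\Pi+o(1)$.

It remains to bound the rank. Suppose $r$ components have variance above $1/\tau$, and let $Y$ be the squared length of the projection of $\tilde x$ onto their directions. Under $\sigma$, $Y$ has mean $r$ and variance at most $2r$. Hence $r/\tau\le E_PY\le r+b_2\sqrt{2r}$. Since $\tau<1$, $r$ is bounded. □

## 5 Examples

### 5.1 Mixture of Two Gaussians

Consider the simulated distribution of Zhou and Belkin (2011), now in growing dimension and normalized to the sphere. Let $y=\pm1$ with equal probability, let $X\sim N(y\beta e,I_{d+1})$, and put $x=X/|X|$. Here $\beta>0$ is fixed and $e$ is an unknown unit vector.

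The density $p$ is the conditional expectation of $e^{-\beta^2/2}\cosh(\beta X\cdot e)$ given $x$, under the standard Gaussian measure. So (12) holds by Jensen's inequality. Given $y$, the coordinate $\tilde x\cdot e$ converges to $N(y\beta,1)$ in law and in moments. By symmetry and $\operatorname{tr}\Sigma=d+1$, one eigenvalue of $\Sigma$ tends to $1+\beta^2$ and the others tend to $1$.

Take the cap graph and the growth conditions of Theorem 9 with $\eta$ small, and let $l\to\infty$ and $m/m_1\to\tau$. Part 2 gives a sharp transition.

- If $0<\tau<1/(1+\beta^2)$, then $\|\hat f\|_n\xrightarrow{p}0$.
- If $1/(1+\beta^2)<\tau<1$, then $\|\hat f-\frac\beta{1+\beta^2}\,\tilde x\cdot e\|_n\xrightarrow{p}0$.

In the second case, the error of $\operatorname{sign}\hat f$ on the unlabeled points converges to the Bayes error, since $\tilde x\cdot e$ has a continuous limit law. This takes polynomially many unlabeled points, any diverging number of labels, and an order $m\asymp\sqrt{d\log d}$, far below $d/2$.

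### 5.2 Infinite Dimensional Data

When $d=\infty$, no order satisfies $2m>d$. For Gaussian measures on a Hilbert space, Zhong et al. (2026) proved pointwise convergence of the first order energy. For bounded data and a fixed bandwidth, Corollary 7 describes the minimizers of (1).

**Corollary 10.** *Fix the law of $(x,y)$, with $x$ bounded in a separable Hilbert space. Let $w(x,x')=e^{-|x-x'|^2/t}$ with $t>0$ fixed. For every $\xi>0$ there is a $\tau$ such that the order $m=\tau\log(n/l)$ gives $\|\hat f-f^*\|_n\le\xi$ w.h.p., whenever $l\to\infty$ and $n/l\to\infty$.*

*Proof.* The operator $\mathcal A$ is fixed and Hilbert-Schmidt, and $k\asymp n$. Expanding $e^{2x\cdot x'/t}$ writes $\langle h,\mathcal Ah\rangle$ as a positive combination of the squared norms of all moment tensors of the measure $h\deg^{-1/2}e^{-|x|^2/t}dP$. These moments determine a measure of bounded support, so $\mathcal A$ is strictly positive.

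Hence the spectral projection $\Pi$ of $\mathcal L$ on $[0,e^{-1/\tau})$ tends strongly to $I$ as $\tau\to\infty$. Choose $\tau$ such that $\|\Pi f^*-f^*\|<\xi$ and $e^{-1/\tau}$ is not an eigenvalue.

This $\Pi$ is fixed and of finite rank, so it is diffuse. Since $\lambda^m=q^{\tau\log(1/\lambda)}$, the eigenvalue conditions of Corollary 7 hold for some $c>0$. The Hilbert-Schmidt bound leaves only $O(m^2)=O(\log^2(1/q))$ eigenvalues of $\mathcal A$ that are at least $1/(2m)$. Finally $\lambda_*\to e^{-1/\tau}$, $m\delta\to0$ and $m^2q\to0$. Corollary 7 and the law of large numbers finish the proof. □

## 6 Discussion

Under the conditions of Theorem 6, the order $m$ sets a frequency cutoff near $(l/n)^{1/m}$, and the dimension enters only through the spectrum. On the uniform sphere the spectrum splits into separate levels, and each level has its own critical order. The value $d/2$ belongs to the quadratic level because a cap of measure $k/n$ satisfies $1-\rho^2=(k/n)^{2/d}$. We do not claim this exact value for other manifolds.

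Our results have three further limits. First, the degree must be at least a power of $d$, which we have not optimized. For a small fixed $k$, such as the $k=20$ used in practice, the bulk of the spectrum is not concentrated at $1$ and the proofs do not apply. Second, Theorem 1 leaves out the windows $m\approx m_j$ and $l\approx d^j$ in which the degree changes. Third, we describe $\hat f$ on the scale of the labels. A component that vanishes on this scale may still be recoverable by centering and rescaling, as in Poisson learning (Calder et al., 2020).
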